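# Exact Minimax Adaptation in Ordered Global–Local Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive logarithm, the minimax risk for a normal mean vector with at most $s$ nonzero coordinates whose squares are nonincreasing and bounded by $R$. Let $M$ denote this risk in units of the noise variance $\lambda$. We construct one estimator, using neither $s$ nor $R$, whose worst-case risk is at most $M+C\log(e+M)$ on every such class and in every dimension. This replaces the conditional bound of Datta, Polson and Sokolov, which loses two logarithmic factors, by an unconditional bound with leading constant one. For $2\le R/\lambda=o(s^2)$ we find $M\sim\psi_*s$ with $\psi_*\approx0.4795$, and a linear-time isotonic empirical Bayes rule attains both this constant and the exact order of the second term. Posterior means under ordered Gaussian priors cannot attain the constant.

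**Keywords:** adaptive estimation, empirical Bayes, isotonic regression, minimax constant, shrinkage.

## 1 Introduction

Regularization is most effective when the statistician knows where the signal is likely to lie. In polynomial regression, principal components regression and spectral methods, this knowledge takes the form of an order: early coefficients should be larger than late ones. The Bayesian tradition expresses the order through decreasing prior variances (Deaton, 1980; Xu, 2007). The frequentist tradition expresses it through decreasing shrinkage weights (Beran and Dümbgen, 1998). Both lead to the pool-adjacent-violators algorithm (PAVA).

Datta, Polson and Sokolov (2025) study this form of global–local shrinkage in the Gaussian sequence model with noise variance $\lambda=\sigma^2/n$, over the class
$$
\Theta_\downarrow(s,R)=\{\theta\in\mathbb R^p:\ R\ge\theta_1^2\ge\dots\ge\theta_p^2,\ \ \theta_i=0\text{ for }i>s\}.
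$$
Their main result (Theorem 7) bounds the risk of a randomized rule, which uses $R$, by
$$
C\,s\lambda\,\log(ep/s)\,\log(1+R/\lambda),
$$
conditionally on a pilot fit placing every coordinate in its correct dyadic bin. Removing the conditioning requires a margin assumption on $\theta$. They also give the lower bound $cs\lambda$ when $R\ge\lambda$.

We close this gap, including the constant. Doing so requires a different shrinkage rule. The order allows the *magnitudes* of the coefficients to be learned from their neighbours, after which only the signs are in doubt. The appropriate local prior therefore has two points.

Our contributions are as follows, with risks measured in units of $\lambda$.

1. We express the minimax risk $M$ through a scalar Bayes risk and the minimax risk of ordinary isotonic regression, up to an additive $C\log(e+M)$. One nonrandomized estimator attains this accuracy for all $s$, $R$ and $p$.
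2. For $R\ge2\lambda$ we prove that $M-\psi_*s$ has exact order $\log(es)+\min\{\sqrt{R/\lambda},s\}$. An explicit PAVA rule attains this order. The limit of $M/s$ rises from $\psi_*$ to $1$ as $R/\lambda$ crosses the scale $s^2$.
3. We show that monotone linear shrinkage misses the minimax constant, and that no adaptive estimator comes within an additive constant of $M$ on all the classes.

Section 2 reviews ordered shrinkage and introduces the two-point prior. Section 3 states the risk bounds, and Section 4 discusses them. The appendices contain the longer proofs.

## 2 Global and Local Shrinkage

We observe $Y_i=\theta_i+\varepsilon_i$ for $i\le p$, with independent $N(0,\lambda)$ errors and known $\lambda$. Dividing the data by $\sqrt\lambda$ divides every risk by $\lambda$. **From now on $\lambda=1$**, and $A=\sqrt{Rn/\sigma^2}$ is the rescaled radius. The class becomes
$$
\Theta(s,A)=\{\theta:\ A\ge|\theta_1|\ge\dots\ge|\theta_p|,\ \ \theta_i=0\text{ for }i>s\}.
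$$
For an estimator $T$, put
$$
\mathcal R(T,\theta)=\mathbb E_\theta\|T-\theta\|^2,\qquad
\mathcal R(T;s,A)=\sup_{\theta\in\Theta(s,A)}\mathcal R(T,\theta),\qquad
M(s,A)=\inf_T\mathcal R(T;s,A).
$$
The minimax risk $M(s,A)$ does not depend on $p\ge s$. The letters $c,C$ denote positive universal constants that may change between occurrences. The variable $Z$ is standard normal with density $\phi$. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm.

### 2.1 Ordered Gaussian priors

Let $\bar X_{h:m}$ be the average of $X_i=Y_i^2-1$ over $h\le i\le m$. Under independent priors $\theta_i\sim N(0,V_i)$ with $V_1\ge\dots\ge V_p\ge0$, the marginal likelihood is maximized by the PAVA profile
$$
\widetilde V_i=\Big(\min_{h\le i}\ \max_{m\ge i}\ \bar X_{h:m}\Big)_+ . \tag{1}
$$
The posterior mean is $\widetilde V_iY_i/(1+\widetilde V_i)$. Ma, Foster and Stine (2014) show that it minimizes Stein's unbiased risk estimate over monotone weights, and bound its total regret against such weights by $4\sqrt{2p}$. Beran and Dümbgen (1998) and Cavalier and Tsybakov (2001) use the same benchmark of monotone linear rules.

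On $\Theta(s,A)$ that benchmark is too high. We show this with the summation-by-parts argument used in that literature.

**Proposition 1 (Limits of monotone linear shrinkage).** *Let $T_i=w_iY_i$, where the weights $1\ge w_1\ge\dots\ge w_p\ge0$ may depend on the data and on auxiliary randomness. Then*
$$
\mathcal R(T;s,A)\ge \frac{sA^2}{1+A^2}-C(1+A)\sqrt s .
$$

*Proof.* Take $\theta_i=A$ for $i\le s$. Then
$$
(w_iY_i-A)^2=\{w_i^2+(1-w_i)^2A^2\}+w_i^2(\varepsilon_i^2-1)-2A(w_i-w_i^2)\varepsilon_i ,
$$
and the term in braces is at least $A^2/(1+A^2)$. For nonincreasing $f_i\in[0,1]$, summation by parts gives $|\sum_{i\le s}f_i\zeta_i|\le\max_{k\le s}|\sum_{i\le k}\zeta_i|$. Apply this with $f=w$ and $f=w^2$, and use Doob's inequality. ∎

### 2.2 Two-point priors

Under the uniform prior on $\{-a,a\}$, the posterior mean and Bayes risk for one observation are
$$
\delta_a(y)=a\tanh(ay),\qquad \psi(a)=a^2e^{-a^2/2}\,\mathbb E\operatorname{sech}(aZ).
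$$
The second formula integrates the posterior variance $a^2\operatorname{sech}^2(ay)$ against the marginal density $e^{-a^2/2}\cosh(ay)\phi(y)$. By Lemma 8 below, $\psi$ has a unique maximizer $a_*\in[1,\sqrt2]$. Define
$$
\psi_*=\psi(a_*),\qquad \Psi(A)=\psi(A\wedge a_*).
$$
Quadrature gives $a_*\approx1.23$ and $\psi_*\approx0.4795$. No proof uses these numerical values.

Call $T$ *sign-equivariant* if changing the sign of any $Y_i$ changes the sign of $T_i$ and leaves the other coordinates unchanged. For such rules, a standard invariance argument removes the need for sample splitting.

**Lemma 2 (Risk identity).** *Fix $a\in[0,\infty)^p$ and give the coordinates $\theta_i=\pm a_i$ independent fair signs. Every estimator $T$ satisfies*
$$
\mathbb E\|T-\theta\|^2=\sum_i\psi(a_i)+\mathbb E\sum_i\{T_i-\delta_{a_i}(Y_i)\}^2. \tag{2}
$$
*If $T$ is sign-equivariant, both expectations are the same for every fixed choice of signs. In particular, (2) then holds at $\theta=a$.*

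*Proof.* Since $\mathbb E[\theta_i\mid Y]=\delta_{a_i}(Y_i)$, equation (2) is the Pythagorean identity for conditional expectation. The second claim follows because the noise is symmetric and $\delta_a$ is odd. ∎

The rule $\delta_a$ is classical. Casella and Strawderman (1981) proved that, for $A\le1.05$, the maximum risk of $\delta_A$ on $[-A,A]$ is $\psi(A)$. With (2), this gives
$$
M(s,A)=s\psi(A)\qquad(A\le1). \tag{3}
$$
Nonlinear empirical Bayes rules go back to Robbins (1951). Zhang (2005) used them on blocks of coefficients to attain exact minimax constants over Besov balls. His rules do not use the order within a block, and his uniform regret bounds grow polynomially with the block length. Shrotriya and Neykov (2022) study isotonic regression with corrupted signs, where the target is the monotone sequence of magnitudes rather than the signed vector.

### 2.3 Bounded isotonic regression

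For large coefficients, the signs are evident and the magnitudes are the difficulty. Let $G(k,V)$ be the minimax total risk for estimating $\mu$ from $N(\mu,I_k)$ over
$$
\{\mu:\ V\ge\mu_1\ge\dots\ge\mu_k\ge0\}, \tag{4}
$$
with $G(0,V)=0$. Define
$$
D(s,V)=\max_{0\le k\le s}\{G(k,V)-k\psi_*\}\ \ge0 .
$$
Thus $D$ is the largest gain from replacing some coordinates of magnitude $a_*$ by an isotonic regression problem of range $V$. We use three known facts.

* **(F1)** On a compact parameter set, the minimax risk in the Gaussian mean model is the supremum of the Bayes risks (Wald, 1950).
* **(F2)** $G(1,V)\to1$ as $V\to\infty$ (Bickel, 1981).
* **(F3)** On the set (4), least squares over nonincreasing sequences has risk at most $\min\{k,\ C(k^{1/3}V^{2/3}+\log(ek))\}$. The first bound holds because it is a projection. The second is due to Zhang (2002, Theorem 2.2); see also Chatterjee, Guntuboyina and Sen (2015, equation (9)).

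## 3 Risk bounds for two-point isotonic empirical Bayes shrinkage

**The explicit estimator.** We keep the profile (1), discard its small values, and use the two-point posterior mean:
$$
t_i=\sqrt{\frac{\log(ei)}{i}},\qquad
\widehat\tau_i^{\,2}=\widetilde V_i\,\mathbf 1\{\widetilde V_i>t_i\},\qquad
\widehat\theta_i=\widehat\tau_i\tanh(\widehat\tau_iY_i). \tag{5}
$$
This takes $O(p)$ operations.

**The refined estimator.** The estimator $\theta^\sharp$ treats the visibly large coefficients separately. For positive integers $k,v$, fix a rule $\widehat\mu_{k,v}:\mathbb R^k\to\mathbb R^k$ whose maximum risk on (4), with $V=v$, is at most $G(k,v)+1$. Put
$$
z_k=3\sqrt{\log(ek)},\qquad K=\max\{k\le p:|Y_k|>2z_k\},\qquad J=\{i:1<i<K\},
$$
where $\max\emptyset=0$. If $K\ge3$, set
$$
B=\lceil|Y_1|+z_K\rceil,\qquad U=(|Y_i|)_{i\in J},
$$
and let $(\bar\mu_i)_{i\in J}$ be the projection of $\widehat\mu_{K-2,B}(U)$ onto the closed ball of radius $2\sqrt K$ centred at $U$. Define
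$$
\theta_i^\sharp=\operatorname{sgn}(Y_i)\,\bar\mu_i\quad(i\in J),\qquad \theta_i^\sharp=\widehat\theta_i\quad(i\notin J). \tag{6}
$$
Both estimators are nonrandomized and sign-equivariant. Neither uses $s$ or $A$.

**Theorem 3 (Exact adaptive minimaxity).** *There are universal constants $c,C>0$ such that the following hold for all $1\le s\le p$ and $A>0$, with $\ell=\log(e+s\Psi(A))$.*

*(i) The refined estimator satisfies*
$$
s\Psi(A)+D(s,A)-C\ \le\ M(s,A)\ \le\ \mathcal R(\theta^\sharp;s,A)\ \le\ s\Psi(A)+D(s,A)+C\ell ,
$$
*and*
$$
\mathcal R(\theta^\sharp;s,A)\ \le\ M(s,A)+C\log\{e+M(s,A)\}. \tag{7}
$$

*(ii) The explicit estimator satisfies*
$$
s\Psi(A)\ \le\ M(s,A)\ \le\ \mathcal R(\widehat\theta;s,A)\ \le\ s\Psi(A)+C\{\ell+(A\wedge s)\}.
$$

*(iii) If $A\ge a_*$, the remainder in (ii) has the optimal order, even among estimators that know $s$ and $A$:*
$$
M(s,A)\ \ge\ s\psi_*+c\{\log(es)+(A\wedge s)\}.
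$$

The proof is in Appendix A. Multiplying each bound by $\sigma^2/n$ returns to the original units. By (7), the ratio of the worst-case risk of $\theta^\sharp$ to the minimax risk tends to one along every sequence $(s,A,p)$ with $M(s,A)\to\infty$.

**Remark 4 (Comparison with earlier bounds).** Since $\Psi(A)\asymp A^2\wedge1$, both estimators have risk at most $Cs(A^2\wedge1)$ once $sA^2\ge1$. This removes both logarithmic losses of Datta, Polson and Sokolov, together with the conditioning, the margin assumption and the knowledge of $R$. If $sA^2<1$, the zero estimator already has the minimax order, while our bound is a constant. An additive term is unavoidable under adaptation, by Proposition 7.

The linear rule $a^2y/(1+a^2)$ is not Bayes for the two-point prior, so $\Psi(A)<A^2/(1+A^2)$. By Proposition 1, every rule with monotone weights is therefore asymptotically suboptimal for each fixed $A$. If $A\to\infty$ with $A=o(s)$, applying the proposition at large fixed radii shows that it loses a factor of at least $1/\psi_*\approx2.09$.

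**Remark 5 (A linear-time refinement).** One may take $\widehat\mu_{k,v}$ in (6) to be isotonic least squares. The resulting estimator takes $O(p)$ operations. As shown at the end of Appendix A, its risk on $\Theta(s,A)$ is at most
$$
s\Psi(A)+\min\{(1-\psi_*)s,\ CA\}+C\ell . \tag{8}
$$
By Theorem 3(ii) and the next corollary, it attains the exact constant whenever $M(s,A)\to\infty$ and $A/s$ tends to $0$ or to $\infty$.

**Corollary 6 (Three regimes).** *Let $s\to\infty$.*

*(a) For fixed $A$, we have $M(s,A)=s\Psi(A)+O(\log s)$. The remainder has exact order $\log s$ if $A\ge a_*$.*

*(b) If $A/\log s\to\infty$ and $A/s\to0$, then $M(s,A)=s\psi_*+(\kappa+o(1))A$, where*
$$
\kappa=\sup_{k\ge1,\,V>0}\frac{G(k,V)-k\psi_*}{V}\in(0,\infty).
$$

*(c) If $A\ge a_*$ and $A/s\to u\in[0,\infty]$, then $M(s,A)/s\to F(u)$, where*
$$
F(u)=\psi_*+\sup_{k\ge1}\frac{D(k,uk)}{k}\quad(u<\infty),\qquad F(\infty)=1.
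$$
*The function $F$ is nondecreasing, concave on $[0,\infty)$ and continuous on $[0,\infty]$, with $F(0)=\psi_*$.*

The last result shows that the additive term in (7) cannot be bounded, or even be $o(\log\log M)$, since $M\le p$.

**Proposition 7 (Cost of adaptation).** *For all sufficiently large $p$, every estimator $T$ satisfies*
$$
\sup_{s\le p,\ 0<A\le1}\{\mathcal R(T;s,A)-M(s,A)\}\ \ge\ c\log\log p .
$$

These two results are proved in Appendices B and C.

## 4 Discussion

Theorem 3 separates three sources of risk. Uncertain signs cost $\Psi(A)$ per coordinate and are most expensive at about $1.23$ noise standard deviations. Small fluctuations of the profile around that level cost order $\log s$. Large, well-separated coefficients cannot borrow strength from their neighbours and cost $D(s,A)$, which reaches the leading order only when $A$ is comparable to $s$.

The results carry over to regression. If $X$ has left singular vectors $u_i$, the variables $u_i^\top y$ follow the sequence model with variance $\sigma^2$. Their squared-error loss equals the prediction loss $\|X(\widehat\beta-\beta)\|^2$.

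Several questions remain. The optimal additive cost of adaptation lies between $\log\log M$ and $\log M$, and we have not determined it. The quantities $\kappa$ and $F$ are characterized variationally rather than in closed form. In the window $A\asymp s$, our exactly optimal estimator uses near-minimax isotonic rules, for which we give no efficient algorithm. Finally, we assume that $\sigma^2$ is known and that the magnitudes themselves are ordered. The gain over Gaussian priors need not persist when only their expectations are ordered.

## References

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26, 1826–1856.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

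Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* 9, 870–878.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* 10, 247–282.

Chatterjee, S., Guntuboyina, A. and Sen, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* 43, 1774–1800.

Datta, J., Polson, N. and Sokolov, V. (2025). Bayesian global-local regularization. arXiv:2512.13992.

Deaton, L. W. (1980). An empirical Bayes approach to polynomial regression under order restrictions. *Biometrika* 67, 111–117.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48, 629–654.

Ma, Z., Foster, D. and Stine, R. (2014). Adaptive monotone shrinkage for regression. *Proceedings of UAI 2014*. arXiv:1505.01743.

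Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symposium*.

Shrotriya, S. and Neykov, M. (2022). Adversarial sign-corrupted isotonic regression. arXiv:2207.07075.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

Xu (2007). PhD thesis, as described in Datta, Polson and Sokolov (2025, Section 2.6).

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30, 528–555.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* 33, 54–100.

## A Proof of Theorem 3

### Proof outline

1. **The explicit rule.** By Lemma 2, coordinate $i$ costs $\psi(a_i)$ plus the error from estimating its magnitude $a_i$. We charge that error to the slack $\Psi(A)-\psi(a_i)$ and bound what is left.
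2. **The refined rule.** The values of $K$ and $B$ are determined by observations outside the block they select. The block can therefore be analysed as a fixed isotonic problem.
3. **Lower bounds.** We place a least favourable isotonic prior above a plateau at $a_*$. Separately, we perturb the plateau at order $\log s$ scales.

### Auxiliary lemmas

**Lemma 8 (The scalar problem).**

*(a) For $a,b\ge0$,*
$$
|\delta_a(y)-\delta_b(y)|\le\min\{2|a-b|,\ |y|\,|a^2-b^2|\}.
$$
*If $b\le a$ and $a>0$, then $|\delta_b(y)|\le(b/a)|\delta_a(y)|$.*

*(b) The function $\psi$ increases up to a unique maximizer $a_*\in[1,\sqrt2]$ and then decreases. Also $\psi_*<1$ and $\Psi(A)\asymp A^2\wedge1$. There is a universal $c_0\in(0,1]$ such that, with $b=A\wedge a_*$,*
$$
\Psi(A)-\psi(a)\ge c_0^2\min\{1,(a-b)^2\}\qquad(0\le a\le A). \tag{9}
$$

*(c) Let $r(a)=\mathbb E\{\delta_{a_*}(a+Z)-a\}^2$. There are $c_1>0$ and $\epsilon\in(0,\tfrac12]$ such that $r(a)\ge\psi_*+c_1(a-a_*)^2$ whenever $|a-a_*|\le2\epsilon$.*

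*Proof.* (a) The derivative $\partial_a\delta_a(y)=\tanh(ay)+ay\operatorname{sech}^2(ay)$ has absolute value at most $\min\{2,2a|y|\}$. The last claim follows from the monotonicity of $\tanh$.

(b) Let
$$
h(t)=\log\mathbb E\operatorname{sech}(e^tZ)=\log\int_{\mathbb R}2\operatorname{sech}(e^{t+x})\,\phi(e^x)\,e^x\,dx .
$$
The integrand is jointly log-concave in $(t,x)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $h$ is concave. Moreover $-1\le h'\le0$, because $h$ decreases while $t+h(t)=\log\int\operatorname{sech}(u)\phi(ue^{-t})\,du$ increases.

Hence $\log\psi(e^t)=2t-e^{2t}/2+h(t)$ has a strictly negative second derivative and tends to $-\infty$ at both ends. Its unique critical point satisfies $a_*^2=2+h'(\log a_*)\in[1,2]$, and $\psi''(a_*)<0$. Also $\psi(a)\le a^2e^{-a^2/2}\le2/e$.

The function $\psi$ is smooth, with $\psi(a)=a^2+O(a^4)$ at zero. It follows that $\Psi(A)\asymp A^2\wedge1$ and that $\psi'(x)\ge c\min\{x,a_*-x\}$ on $[0,a_*]$. For $a\le x\le b$, this lower bound is at least $c\min\{x-a,b-x\}$, and integration gives (9). If $a>b$, then $b=a_*$, and (9) follows from $\psi''(a_*)<0$ and the strict decrease of $\psi$ beyond $a_*$.

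(c) We use a sign-change argument like that of Casella and Strawderman (1981). By Lemma 2, $r\ge\psi$ with equality at $a_*$, so $r'(a_*)=\psi'(a_*)=0$. Write $\delta=\delta_{a_*}$. Stein's identity gives $r(a)=\mathbb ES(a+Z)$, where $S=(y-\delta)^2+2\delta'-1$. Since $\delta''=-2\delta\delta'$,
$$
S'(y)=2(y+\delta)\Big\{\frac{y-\delta}{y+\delta}-\delta'\Big\}\qquad(y>0).
$$
Both $\delta(y)/y$ and $\delta'(y)$ strictly decrease on $(0,\infty)$, so the term in braces strictly increases. As $S$ is even,
$$
r'(a)=2e^{-a^2/2}\int_0^\infty S'(y)\sinh(ay)\phi(y)\,dy .
$$
The integral vanishes at $a_*$. Thus $S'$ changes sign exactly once on $(0,\infty)$, from negative to positive, at some $y_0$. Differentiating and subtracting a multiple of the vanishing integral gives
$$
r''(a_*)=2e^{-a_*^2/2}\int_0^\infty S'(y)\{y\coth(a_*y)-y_0\coth(a_*y_0)\}\sinh(a_*y)\phi(y)\,dy .
$$
This is positive because $y\coth(a_*y)$ strictly increases. Taylor's theorem completes the proof. ∎

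**Lemma 9 (Properties of $D$).** *The function $D$ is nondecreasing in each argument, $D(s,0)=0$, and*
$$
D(s+s',V+V')\ge D(s,V)+D(s',V'),\qquad |D(s,V')-D(s,V)|\le C|V'-V| .
$$

*Proof.* The first two claims are immediate. Given priors on (4) for $(k,V)$ and $(k',V')$, shift the first upward by $V'$ and concatenate independent draws. Bayes risks add, so (F1) gives $G(k+k',V+V')\ge G(k,V)+G(k',V')$. Superadditivity of $D$ follows.

Next we claim that $G(k,V)>k\psi_*$ implies $k\le CV$. The constant estimator gives $G(k,V)\le kV^2/4$, so $V>2\sqrt{\psi_*}$. By (F3), either $k\le Ck^{1/3}V^{2/3}$ or $k\le C\log(ek)$. The first case gives the claim directly. In the second, $k$ is bounded, and the claim follows from the lower bound on $V$.

Now let $V<V'$. We may assume $D(s,V')>0$, so that a maximizing $k$ satisfies $k\le CV'$. Lowering the noise standard deviation from $1$ to $V/V'$ cannot increase a minimax risk. Rescaling therefore gives $G(k,V)\ge(V/V')^2G(k,V')$. Since $G(k,V')\le k$,
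$$
D(s,V')-D(s,V)\le G(k,V')-G(k,V)\le\frac{2k(V'-V)}{V'}\le C(V'-V).\qquad∎
$$

By sign-equivariance, it suffices to prove the upper bounds at $\theta=a\in\Theta(s,A)$ with all $a_i\ge0$. We assume this in the next two lemmas and in Steps 1–4 below. Write
$$
\tilde a_i=\widetilde V_i^{1/2},\qquad \Delta_i=\delta_{\tilde a_i}(Y_i)-\delta_{a_i}(Y_i).
$$
The next proof combines the min–max formula with martingale inequalities, following Zhang (2002).

**Lemma 10 (Local accuracy of the profile).** *For $j\le i\le k$,*
$$
\|(\widetilde V_i-a_j^2)_+\|_{12}\le\frac{C(1+a_j)}{\sqrt{i-j+1}},\qquad
\|(a_k^2-\widetilde V_i)_+\|_{12}\le\frac{C(1+a_k)}{\sqrt{k-i+1}} . \tag{10}
$$
*Moreover $\mathbb E\Delta_i^4\le C$. If $x>0$ and $a_j-a_k\le\min\{x/4,1\}$, then*
$$
\sum_{i=j}^k\mathbb P(|\Delta_i|>x)\le C\min\{x^{-2},x^{-4}\}. \tag{11}
$$

*Proof.* By (1),
$$
(\widetilde V_i-a_j^2)_+\le\Big(\max_{m\ge i}\bar X_{j:m}-a_j^2\Big)_+ .
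$$
The right side is nondecreasing in the independent variables $X_j,\dots,X_p$. The law of $(a+Z)^2$ is stochastically increasing in $a\ge0$, so we may replace these variables by independent copies of $(a_j+Z)^2-1$. After centring, each copy has $L^{12}$ norm at most $C(1+a_j)$. Their running averages form a reverse martingale. The Doob and Marcinkiewicz–Zygmund inequalities give the first bound in (10). For the second, use $\widetilde V_i\ge\min_{h\le i}\bar X_{h:k}$ and replace $X_1,\dots,X_k$ by independent copies of $(a_k+Z)^2-1$.

Suppose $a_j-a_k\le1$, and put $d_i=1+\min\{i-j,k-i\}$. Let $\alpha_i$ be the point of $[a_k,a_j]$ nearest to $\tilde a_i$, and let $W_i=|\delta_{\tilde a_i}(Y_i)-\delta_{\alpha_i}(Y_i)|$. Lemma 8(a) and (10) give
$$
|\Delta_i|\le2(a_j-a_k)+W_i,\qquad \|\tilde a_i^2-\alpha_i^2\|_8\le C(1+a_j)d_i^{-1/2}.
$$
If $a_k\ge1$, then $W_i\le2|\tilde a_i^2-\alpha_i^2|/a_k$ and $1+a_j\le3a_k$. If $a_k<1$, then $a_i\le a_j<2$ and $W_i\le|Y_i|\,|\tilde a_i^2-\alpha_i^2|$, to which we apply the Cauchy–Schwarz inequality. In both cases $\mathbb EW_i^4\le Cd_i^{-2}$.

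Taking $j=i=k$ gives $\mathbb E\Delta_i^4\le C$. Under the hypothesis of (11), $|\Delta_i|>x$ implies $W_i>x/2$. Each value of $d_i$ occurs at most twice, so the sum in (11) is at most $2\sum_{d\ge1}\min\{1,Cd^{-2}x^{-4}\}$. This has the stated order. ∎

Define the excess loss and the slack of coordinate $i$ by
$$
Q_i=\{\widehat\theta_i-\delta_{a_i}(Y_i)\}^2,\qquad g_i=\Psi(A)\mathbf 1\{i\le s\}-\psi(a_i)\ \ge0 .
$$

**Lemma 11 (Excess loss beyond the slack).** *We have $\mathbb EQ_i^2\le C$ for every $i$. For every $L\ge0$,*
$$
\sum_{i:\,a_i\le L}\mathbb E(Q_i-g_i)_+\le C\{\ell+(L\wedge s)\}. \tag{12}
$$

*Proof.* If $\widetilde V_i>t_i$, then $Q_i=\Delta_i^2$. Otherwise $Q_i=\delta_{a_i}(Y_i)^2\le a_i^4Y_i^2$. If $\widetilde V_i\le t_i\le a_i^2/2$, Lemma 8(a) also gives $|\Delta_i|\ge(1-2^{-1/2})|\delta_{a_i}(Y_i)|$. Hence, in all cases,
$$
Q_i\le\max\big\{16\Delta_i^2,\ a_i^4Y_i^2\,\mathbf 1\{a_i^2<2t_i\}\big\}. \tag{13}
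$$
Since $t_i\le1$, this proves $\mathbb EQ_i^2\le C$. Put $b=A\wedge a_*$. We first prove (12) with $\log(es)$ in place of $\ell$.

*The first term of (13), for $i\le s$.* Integration of tail probabilities gives
$$
\sum_{i\le s,\ a_i\le L}\mathbb E(16\Delta_i^2-g_i)_+=32\int_0^\infty xN(x)\,dx,\qquad
N(x)=\sum_{\substack{i\le s,\ a_i\le L\\ g_i\le16x^2}}\mathbb P(|\Delta_i|>x).
$$
Let $x_0=c_0/4$. For $x<x_0$, inequality (9) shows that every index in $N(x)$ has $|a_i-b|\le4x/c_0$. Cut this range into at most $C$ intervals of length at most $x/4$. Because $a$ is monotone, each corresponds to an interval of indices. By (11), $N(x)\le\min\{s,Cx^{-2}\}$.

For $x\ge x_0$, cover $[0,L]$ by consecutive intervals of length $x_0/4$. At most $C\{1+(L\wedge s)\}$ of them contain some $a_i$ with $i\le s$. By (11), $N(x)\le C\{1+(L\wedge s)\}x^{-4}$. The integral is therefore at most $C\{\log(es)+(L\wedge s)\}$.

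*The second term of (13), for $i\le s$.* Only indices with $0<a_i^2<2t_i\le2$ contribute. If $a_i\le b/2$, then $g_i\ge c_0^2a_i^2$ by (9). Using $(y-g)_+\le y^2/g$,
$$
\mathbb E(a_i^4Y_i^2-g_i)_+\le Ca_i^6\le Ct_i^3,
$$
and $\sum_it_i^3<\infty$. The remaining indices satisfy $b/2<a_i\le\sqrt2\,b$, because either $b=A$ or $b=a_*\ge1$. If there are any, let $j$ be the largest. Then $b^2<4a_j^2<8t_j$, so together they contribute at most $Cjb^4\le Cjt_j^2\le C\log(es)$.

*The indices $i>s$.* Here $Q_i=\widehat\theta_i^{\,2}\le Y_i^2\widetilde V_i^2$. Taking $j=s+1$ in (10) gives $\|\widetilde V_i\|_{12}\le C(i-s)^{-1/2}$. Thus the indices $s<i\le2s$ contribute at most $C\log(es)$. Whenever $a_i\le1$ and $\|\widetilde V_i\|_{12}\le Ci^{-1/2}$, the threshold in (5) gives the summable bound
$$
\mathbb E\widehat\theta_i^{\,2}\le t_i^{-4}\,\mathbb E[Y_i^2\widetilde V_i^6]\le\frac{C}{i\log^2(ei)} . \tag{14}
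$$
This applies to every $i>2s$.

*Replacing $\log(es)$ by $\ell$.* If $sA^4>1$, then $s\Psi(A)\ge c\sqrt s$, so $\log(es)\le C\ell$. If $sA^4\le1$, taking $j=1$ in (10) gives $\|\widetilde V_i\|_{12}\le A^2+Ci^{-1/2}\le Ci^{-1/2}$ for $i\le2s$. Then (14) holds for every $i$, and
$$
\sum_i\mathbb EQ_i\le2\sum_i\mathbb E\widehat\theta_i^{\,2}+2\sum_{i\le s}a_i^4\,\mathbb EY_i^2\le C .\qquad∎
$$

### Proof of Theorem 3

**Step 1: The explicit estimator.** By Lemma 2,
$$
\mathcal R(\widehat\theta,a)=s\Psi(A)+\sum_i\mathbb E(Q_i-g_i).
$$
Lemma 11 with $L=A$ gives the upper bound in (ii). The lower bound follows from (2) with $a_i=A\wedge a_*$ for $i\le s$.

**Step 2: Decomposition for the refined estimator.** For $k\ge3$, freeze $(K,B)$ at $(k,v)$ in the block rule of (6). This gives a sign-equivariant function of $(Y_2,\dots,Y_{k-1})$. Let $\rho(k,v)$ be its risk at $(a_2,\dots,a_{k-1})$, and set $\rho(K,B)=0$ when $K\le2$.

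The event $\{K=k,B=v\}$ depends only on $Y_1,Y_k,\dots,Y_p$, so it is independent of that block. Apply Lemma 2 first to $\theta^\sharp$ and then to each frozen block rule. This yields
$$
\mathcal R(\theta^\sharp,a)=\mathbb E\rho(K,B)+\mathbb E\sum_{i\notin J}\{\psi(a_i)+Q_i\}\le\mathbb EH_1+\mathbb EH_2,
$$
where
$$
H_1=\rho(K,B)+\Psi(A)\,\big|\{1,\dots,s\}\setminus J\big|,\qquad H_2=\sum_{i\notin J}(Q_i-g_i)_+ .
$$

**Step 3: The selected block.** Fix $k\ge3$ and write $I=\{2,\dots,k-1\}$. The frozen rule lies within $2\sqrt k$ of $Y_I$. Its loss is thus at most $(2\sqrt k+\|\varepsilon_I\|)^2$, and $\rho(k,v)\le9k$.

Call $(k,v)$ *good* if $a_k\ge z_k$ and $v\ge a_1$. For a good pair, let $\mathcal E$ be the event that $Y_i>0$ for all $i\in I$ and $\|\varepsilon_I\|\le2\sqrt k$. Gaussian and chi-squared tail bounds give
$$
\mathbb P(\mathcal E^c)\le ke^{-z_k^2/2}+2^{k/2}e^{-k}\le Ck^{-2}.
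$$
On $\mathcal E$, we have $U=Y_I$ and the projection ball contains $a_I$. The loss is then at most $\|\widehat\mu_{k-2,v}(Y_I)-a_I\|^2$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Ck\,\mathbb P(\mathcal E^c)^{1/2}\le C$. Hence
$$
\rho(k,v)\le G(k-2,v)+C\qquad\text{for good }(k,v). \tag{15}
$$

If $K\ge3$ and $(K,B)$ is good, then $K\le s$ and $A\ge z_K>a_*$. In particular $\Psi(A)=\psi_*$ and $z_s\le C\ell$. Also $B\le A+|\varepsilon_1|+z_s+1$. By (15) and Lemma 9,
$$
H_1\le s\psi_*+D(s,B)+C\le s\Psi(A)+D(s,A)+C(\ell+|\varepsilon_1|).
$$
If $K=k\ge3$ and the pair is not good, then $|\varepsilon_k|>z_k$ or $|\varepsilon_1|>z_k$. This has probability at most $Ck^{-4}$, and on this event $H_1\le s\Psi(A)+9k$. If $K\le2$, then $H_1=s\Psi(A)$. Summing over $k$,
$$
\mathbb EH_1\le s\Psi(A)+D(s,A)+C\ell .
$$

**Step 4: The other coordinates.** Let $m\le s$ be the number of indices with $a_i>3z_s$. For $i>m$ we have $a_i\le L:=A\wedge3z_s$. Moreover $L\le C\ell$, since either $A\le1$ or $\log(es)\le C\ell$. The terms of $H_2$ are nonnegative, so Lemma 11 bounds the expected contribution of all $i>m$ by $C\ell$.

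Suppose $m\ge1$. If $K\ge m$, the only indices $i\le m$ that can lie outside $J$ are $1$ and $m$. If $K<m$, then $|\varepsilon_m|>z_s$, which has probability at most $Cs^{-4}$. Since $\mathbb EQ_i^2\le C$,
$$
\mathbb E\sum_{i\le m,\ i\notin J}Q_i\le\mathbb EQ_1+\mathbb EQ_m+Cs\,\mathbb P(K<m)^{1/2}\le C .
$$
Thus $\mathbb EH_2\le C\ell$, which proves the upper bound in the first display of (i).

**Step 5: The lower bound in (i).** Let $A\ge a_*$ and $0\le k\le s$. On the first $k$ coordinates, take a prior on (4) with $V=A-a_*$, shifted upward by $a_*$. On the next $s-k$ coordinates, take independent values $\pm a_*$ with fair signs. The product prior is supported on $\Theta(s,A)$. By (F1) and Lemma 9,
$$
M(s,A)\ge s\psi_*+D(s,A-a_*)\ge s\psi_*+D(s,A)-C. \tag{16}
$$
For $A<a_*$, use $M(s,A)\ge s\Psi(A)$ and $D(s,A)\le CA\le C$. Inequality (7) now follows from $1\le\ell\le\log\{e+M(s,A)\}$.

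**Step 6: The logarithmic term in (iii).** We work in the first $s$ coordinates and perturb the plateau at geometrically spaced scales. Such scales also appear in the isotonic lower bounds of Gao, Han and Zhang (2020).

Let $N=1+\lfloor\log_4s\rfloor$. For $0\le j<N$, let $u_j\in\mathbb R^s$ equal $2^{-j}$ on the last $4^j$ coordinates and zero elsewhere. Then $\langle u_j,u_k\rangle=2^{-|j-k|}$, so the Gram matrix has norm at most $3$. Take $c_1,\epsilon$ from Lemma 8(c). Let $\omega_j$ be independent Bernoulli variables with mean $q=\min\{1/2,c_1/72\}$, and let $\eta_i$ be fair signs, independent of each other and of $\omega$. Put
$$
h=\epsilon\sum_{j<N}\omega_ju_j,\qquad\theta_i=\eta_i(a_*-h_i).
$$
The sequence $h$ is nondecreasing and $0\le h_i\le2\epsilon\le a_*$. Hence $\theta\in\Theta(s,a_*)\subseteq\Theta(s,A)$.

Write $T_i=\delta_{a_*}(Y_i)$ and $\bar\theta=\mathbb E[\theta\mid Y]$. The Bayes risk equals $\mathbb E\|T-\theta\|^2-\mathbb E\|T-\bar\theta\|^2$. By Lemma 8(c),
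$$
\mathbb E\|T-\theta\|^2\ge s\psi_*+c_1\mathbb E\|h\|^2\ge s\psi_*+c_1\epsilon^2qN .
$$
Conditioning on $\omega$ gives $\bar\theta_i=\mathbb E[\delta_{a_*-h_i}(Y_i)\mid Y]$. By Lemma 8(a), $|T_i-\bar\theta_i|\le2\mathbb E[h_i\mid Y]$. Therefore
$$
\mathbb E\|T-\bar\theta\|^2\le12\epsilon^2\sum_{j<N}\mathbb E\big(\mathbb E[\omega_j\mid Y]^2\big).
$$
By Jensen's inequality, revealing $\eta$ and the other $\omega_k$ can only increase the $j$th term. What remains is a choice between two Gaussian means at distance $\epsilon$. If $\Lambda$ is their likelihood ratio and $\mathbb E_0$ refers to $\omega_j=0$, that term is at most
$$
\mathbb E_0\frac{(q\Lambda)^2}{1-q+q\Lambda}\le2q^2e^{\epsilon^2}\le3q^2 .
$$
Consequently,
$$
M(s,A)\ge s\psi_*+\epsilon^2N(c_1q-36q^2)\ge s\psi_*+c\log(es). \tag{17}
$$

**Step 7: The term $A\wedge s$ in (iii).** By (F2) and $\psi_*<1$, there is a universal $V_0$ with $D(1,V_0)>0$. If $A\ge a_*+V_0$, then (16) and superadditivity give
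$$
M(s,A)-s\psi_*\ge D(1,V_0)\min\Big\{s,\Big\lfloor\frac{A-a_*}{V_0}\Big\rfloor\Big\}\ge c(A\wedge s).
$$
Averaging this with (17) proves (iii). If $A<a_*+V_0$, then $A\le C\log(es)$ and (17) suffices. ∎

**Proof of (8).** Let $D'(s,v)=\min\{(1-\psi_*)s,\ C(1+v)\}$. By (F3) and Young's inequality, isotonic least squares has risk at most $k\psi_*+D'(s,v)$ on (4), for $k\le s$ and $V=v$. The function $D'$ is nondecreasing and $C$-Lipschitz in $v$. Steps 2–4 therefore apply with $D'$ in place of $D$. ∎

## B Proof of Corollary 6

Part (a) follows from parts (ii) and (iii) of Theorem 3.

For (b), Lemma 9 gives $G(k,V)-k\psi_*\le D(k,V)\le CV$, so $\kappa<\infty$. Fact (F2) gives $\kappa>0$. By definition, $D(s,A)\le\kappa A$. Now fix $(k,V)$. Since $A=o(s)$, eventually $k\lfloor A/V\rfloor\le s$, and superadditivity gives
$$
D(s,A)\ge\lfloor A/V\rfloor\{G(k,V)-k\psi_*\}.
$$
Hence $D(s,A)/A\to\kappa$. Theorem 3(i) and $\ell=o(A)$ complete the argument.

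For (c), the sequence $k\mapsto D(k,uk)$ is superadditive. By Fekete's lemma, $D(k,uk)/k\to F(u)-\psi_*$. By Lemma 9, $D(s,A)/s$ has the same limit when $A/s\to u<\infty$, and $F$ is nondecreasing and Lipschitz with $F(0)=\psi_*$. The inequality
$$
D(2k,(u+u')k)\ge D(k,uk)+D(k,u'k)
$$
gives midpoint concavity, and hence concavity. Finally,
$$
G(1,u)-\psi_*\le\frac{D(k,uk)}k\le1-\psi_*\qquad\text{for all }k .
$$
By (F2), this settles the case $u=\infty$ and continuity there. Theorem 3(i) transfers each limit to $M(s,A)/s$. ∎

## C Proof of Proposition 7

The argument combines a change of measure in the style of Brown and Low (1996) with the many-scale alternatives of adaptive testing (Spokoiny, 1996).

Let $\gamma\ge1$ be a finite upper bound for the supremum in the proposition. Letting $A\to0$ gives $\mathbb E_0\|T\|^2\le\gamma$, where $\mathbb E_0$ now refers to $\theta=0$. Put $u=C_1\gamma$ for a sufficiently large universal constant $C_1\ge256$.

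For each power of two $s\in[u,p]$, let $a=(u/s)^{1/4}\le1$ and $I_s=\{s/2+1,\dots,s\}$. Let $\mathbb P_s$ be the law of $Y$ when the first $s$ means are $\pm a$ with independent fair signs and the others are zero. By (2) and (3),
$$
\mathbb E_s\sum_{i\in I_s}\{T_i-\delta_a(Y_i)\}^2\le\gamma .
$$
By Markov's inequality, this sum is at most $u/64$ with probability at least $3/4$.

For $|y|\ge1$ we have $\delta_a(y)^2\ge a^4\tanh^2(1)\ge a^4/2$. Under $\mathbb P_s$, the events $\{|Y_i|\ge1\}$ are independent and each has probability greater than $0.3$. Since $s\ge C_1$, Chebyshev's inequality shows that at least $s/8$ of them occur in $I_s$ with probability at least $3/4$. In that case $\sum_{i\in I_s}\delta_a(Y_i)^2\ge u/16$. By the triangle inequality, the event
$$
\mathcal F_s=\Big\{\sum_{i\in I_s}T_i^2\ge u/64\Big\}
$$
satisfies $\mathbb P_s(\mathcal F_s)\ge1/2$.

A direct calculation gives $\mathbb E_0(d\mathbb P_s/d\mathbb P_0)^2=\cosh(a^2)^s\le e^{u/2}$. The Cauchy–Schwarz inequality then yields $\mathbb P_0(\mathcal F_s)\ge e^{-u/2}/4$. The sets $I_s$ are disjoint, and there are at least $\log_2(p/u)-1$ of them. Therefore
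$$
\gamma\ge\mathbb E_0\|T\|^2\ge\{\log_2(p/u)-1\}\,\frac{u\,e^{-u/2}}{256}.
$$
Since $u\ge256\gamma$, this implies $\log_2p\le e^{u/2}+\log_2(2u)$. For large $p$ it follows that $\gamma\ge C_1^{-1}\log\log p>1$. Taking $\gamma$ to be the maximum of $1$ and the supremum proves the proposition. ∎
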